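# How Many Analogy Partitions? Sharp Bounds for Symmetric Clustered Equilibria with Strategic Substitutes

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Jehiel and Weber (2025), players sort games into $K$ analogy classes by clustering the opponent's behavior. With a continuum of linear games with strategic substitutes, no common interval partition can be sustained, and equilibria with several partitions are left open. We determine how many partitions a symmetric equilibrium needs in this environment, for every $K\ge2$. Under global clustering, the symmetric equilibrium exists, is unique, and has no partition that a positive mass of subjects shares. Under local clustering, countably infinitely many partitions are necessary and sufficient for expectations to vary across games. Suppose that games have a positive density, that the variance of expectations stays above a small fixed level, and that an average excess prediction error $\varepsilon$ is tolerated. Then the number of partitions needed is of order $\varepsilon^{-1/2}$ under global clustering and $\log(1/\varepsilon)$ under local clustering. With two classes and uniformly distributed games, we derive the globally clustered distribution of partitions explicitly.

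**Keywords:** Analogy-based expectation equilibrium, K-means clustering, Belief heterogeneity.
**JEL Classification Numbers:** C72, D83, D90

## 1 Introduction

Agents who face many situations often forecast the behavior of others by category. The analogy-based expectation equilibrium (ABEE) of Jehiel (2005) describes the outcome when categories are given. Jehiel and Weber (2025), henceforth JW, require in addition that categories solve a $K$-means problem for the behavior they generate. Under *local* clustering, each game belongs to the class with the nearest prototype. Under *global* clustering, the partition minimizes the prediction error.

A central finding of JW is that partitions can be self-repelling, so that identical subjects who see identical data must categorize differently. This leads to their clustered distributional ABEE (CD-ABEE), which exists in finite environments. The finding does not say how much heterogeneity is required. A society with two schools of thought is very different from one in which nobody agrees with anybody.

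We study this question in JW's continuum of linear games with strategic substitutes, which includes Cournot competition. Their Proposition 9 rules out a single interval partition common to both players. They describe the search for a CD-ABEE in this environment as challenging, and their working paper (Jehiel and Weber, 2023) treats the case of three games.

We keep their focus on symmetric equilibria and allow arbitrary measurable partitions and arbitrary population shares. For every $K\geq 2$, however weak the substitution effect, the number of partitions needed is as follows.

| | Local clustering | Global clustering |
|---|---|---|
| Exact equilibrium | countably infinite | a continuum, with no atom |
| Excess error at most $\varepsilon$ | $\Theta(\log(1/\varepsilon))$ | $\Theta(\varepsilon^{-1/2})$ |

Each entry consists of a lower bound and a matching construction. The second row assumes a positive density of games. The first column requires the variance of expectations across games to exceed a small fixed level, since a partition whose classes all have the same mean is trivially locally clustered.

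Thus JW's impossibility result extends from one partition to any finite number. It stops there under local clustering, whereas under global clustering no positive mass of subjects can agree. The two criteria, which give similar conclusions in JW's monitoring example, differ exponentially in the heterogeneity they require.

We also solve the problem that JW leave open, for symmetric equilibria with global clustering. The equilibrium exists and is unique, and subjects are ordered along a single dimension. With two classes, aggregate behavior at the equilibrium cutoffs follows the quantile function of Student's law with two degrees of freedom.

Section 2 describes the model and Section 3 states the results. Section 4 concludes. The longer proofs are in the Appendix.

### 1.1 Related Literature

The model is JW's, as is the observation that substitution makes actions jump against their trend at a class boundary. Spiegler and Waizmann (2026) select partitions by cross-validation on noisy samples. In a linear-quadratic game with substitutes, where only the finest and coarsest partitions are feasible, they find a unique symmetric equilibrium that uses both. Branch and Evans (2006) obtain heterogeneous expectations from a finite menu of misspecified forecasting rules. Hellwig and Veldkamp (2009) show that substitutability in actions carries over to information choice. Our question is how large the heterogeneity must be when all partitions with $K$ classes are available. The absence of atoms recalls Varian (1980), although here it comes from the clustering criterion and payoffs are continuous.

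Several tools are borrowed. Lemma 1 is a one-dimensional case of the resolvent of Minty (1962). Uniqueness of aggregate behavior follows the monotonicity argument of Lasry and Lions (2007), and our local construction starts from a potential of the kind used in population games (Sandholm, 2001). The qualitative facts in Lemma 2 are standard in quantization (Graf and Luschgy, 2000, Section 4), as are the recursion of Lloyd (1982) and Max (1960) and the quadrangle inequality (Wu, 1991). A characterization of Student's law with two degrees of freedom by truncated means appears in Nevzorov, Balakrishnan and Ahsanullah (2003). We prove the versions we need. The main new steps are the regret inequalities of Proposition 1 and the two constructions that match them.

## 2 Theoretical setup

### 2.1 Strategic environment

In Section 3.3.2 of JW, games are indexed by $\mu\in[-1,0]$. The best response to a mean action $a$ is $A+\mu B+\mu Ca$, where $0<C<1$. As in their Proposition 9, we assume $B\neq-AC$.

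Set $t=-\mu$ and replace each action $a$ by $(A-a)/(B+AC)$. This affine change does not affect clustering, and the best response to $y$ in game $t\in[0,1]$ becomes
$$t(1-Cy).$$
We measure prediction errors in these units.

The game $t$ has a continuous density $f$ with full support and cumulative $F$. The symbols $P$, $E$, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to this distribution and its $L^2$ space. Throughout, $K\ge2$.

### 2.2 Analogy-based expectation equilibrium

An analogy partition is a measurable partition of $[0,1]$ into at most $K$ classes, defined up to null sets. Our constructions use exactly $K$ classes.

A *population* is a probability space $(S,\nu)$ of subjects together with a partition for each subject $s$, the class label being jointly measurable in $(s,t)$. It has *size at most $m$* if almost all subjects use one of $m$ partitions. Symmetry means that both players are drawn independently from the same population.

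Let $\pi_s$ denote conditional expectation given the partition of $s$. A symmetric distributional ABEE consists of an aggregate action $x$, expectations $\beta_s$ and a mean expectation $y$, all functions of $t$, such that
$$\beta_s=\pi_sx,\qquad y=\int\beta_s\,d\nu,\qquad x=t(1-Cy).\tag{1}$$
The map $y\mapsto\int\pi_s[t(1-Cy)]\,d\nu$ is a contraction of modulus $C$ in both $L^1$ and $L^\infty$, and it preserves the condition $0\le y\le1$. Hence each population determines a unique solution of (1), and this solution satisfies $(1-C)t\le x\le t$.

The *informativeness* of the population is
$$v=\int\operatorname{Var}(\beta_s)\,d\nu=\operatorname{Cov}(x,y).$$
The population is *informative* if $v>0$. Otherwise almost every subject expects the same action in all games.

### 2.3 Clustering

Let $\mathcal B=\{b:0\le b_1\le\dots\le b_K\le1\}$. The prototypes $b(s)\in\mathcal B$ of subject $s$ are the values of $\beta_s$, with the largest repeated if necessary. For $b\in\mathcal B$ and $k<K$, write $\Delta_k=b_{k+1}-b_k$ and $\tau_k=(b_k+b_{k+1})/2$, and define
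$$\psi_b(z)=\max_k(2zb_k-b_k^2)=z^2-\min_k(z-b_k)^2,\qquad Q_b(z)=b_1+\sum_{k<K}\Delta_k\mathbf 1\{z\ge\tau_k\}.$$
Thus $Q_b(z)$ is a prototype nearest to $z$, and $\psi_b$ is convex with right derivative $2Q_b$.

The prediction error of $s$ is $\|x-\beta_s\|^2=\|x\|^2-\|\beta_s\|^2$. Moving every game to the nearest of her prototypes would reduce it to $\|x\|^2-E\psi_{b(s)}(x)$. The least error over all partitions is $\|x\|^2-V(x)$, where $V(x)=\max_{b\in\mathcal B}E\psi_b(x)$.

**Definition 1.** *The local and global regrets of a population are*
$$R_{\rm loc}=\int\big(E\psi_{b(s)}(x)-\|\beta_s\|^2\big)d\nu,\qquad R_{\rm glob}=\int\big(V(x)-\|\beta_s\|^2\big)d\nu.$$
*The population is a symmetric locally (resp. globally) CD-ABEE if $R_{\rm loc}=0$ (resp. $R_{\rm glob}=0$).*

We have $0\le R_{\rm loc}\le R_{\rm glob}$. Zero regret is JW's equilibrium condition, imposed on almost every subject.

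One deviation will be used repeatedly: shifting all prototypes by the same amount $h$. Note that $\psi_{b+h}(z)=\psi_b(z-h)+2zh-h^2$, and that prototypes outside $[0,1]$ cannot improve on $V(x)$ when $0\le x\le 1$. Averaging over $\pm h$ gives
$$V(x)\ge \tfrac12E\big[\psi_b(x+h)+\psi_b(x-h)\big]-h^2\qquad\text{for all }b\in\mathcal B,\ h\ge0.\tag{2}$$

The next lemma describes behavior when prototypes are held fixed and every game is assigned to a nearest one.

**Lemma 1.** *Let $Q:\mathbb R\to[0,1]$ be nondecreasing and right-continuous. For each $t\in(0,1]$ there is a unique pair $(x_Q(t),y_Q(t))$ with*
$$x_Q=t(1-Cy_Q),\qquad Q(x_Q-)\le y_Q\le Q(x_Q).$$
*Both functions are nondecreasing, and for $t<t'$,*
$$(1-C)(t'-t)\le x_Q(t')-x_Q(t)+Ct\,[y_Q(t')-y_Q(t)]\le t'-t.\tag{3}$$

**Proof.** The map $z\mapsto z+CtQ(z)$ is strictly increasing and unbounded in both directions, so it crosses the level $t$ at a unique point. The middle term of (3) equals $(t'-t)(1-Cy_Q(t'))$, which gives (3). Since $Q$ is monotone, if one of the two increments in (3) were negative, the other would be nonpositive. This contradicts the first inequality. **Q.E.D.**

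## 3 The number of analogy partitions

### 3.1 Exact equilibria

**Theorem 1.**

*(i) A symmetric globally CD-ABEE exists, and its distribution over partitions is unique. Almost all subjects use partitions into $K$ intervals, and their vectors of cutoffs are totally ordered coordinate by coordinate. Each cutoff has a bounded density in the population. In particular, no partition is used by a positive mass of subjects.*

*(ii) No informative symmetric locally CD-ABEE has finite size. There is an informative symmetric locally CD-ABEE with countably many partitions.*

To see why the criteria differ, suppose that a positive mass of subjects shares the same prototypes. When the aggregate action reaches a midpoint $\tau_k$, these subjects start switching to the higher prototype. Switching lowers their actions, so the aggregate action stalls at $\tau_k$ over a whole interval of games.

Local clustering tolerates this tie, provided the share of subjects who break it upward varies continuously with $t$. Finitely many partitions cannot achieve this, but countably many can, much as binary digits generate an interval. Global clustering does not tolerate the tie, because a small shift of the prototypes then reduces the error.

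### 3.2 Approximate equilibria

One may suspect that a few partitions would do almost as well as infinitely many. This is so under local clustering, and much less so under global clustering.

**Theorem 2.** *Assume that $f>0$ on $[0,1]$.*

*(i) There is $c>0$, depending only on $f$, such that every population of size at most $m$ satisfies*
$$R_{\rm glob}\ge \frac{c\,C^2}{K^2m^2}.$$
*There is $c'$, depending on $f$, $C$ and $K$, such that for every $m$ some population of at most $m$ interval partitions satisfies $R_{\rm glob}\le c'/m^2$.*

*(ii) For every $v_0>0$ there is $c>0$, depending on $f$, $C$ and $v_0$, such that every population of size at most $m$ with $v\ge v_0$ satisfies*
$$R_{\rm loc}\ge c\,K^{-2m}.$$
*There are $v_0,\gamma>0$, depending on $f$, $C$ and $K$, such that for all large $m$ some population of size at most $m$ satisfies $v\ge v_0$ and $R_{\rm loc}\le e^{-\gamma m}$.*

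Solving for $m$ gives the second row of the table. The lower bounds concern average regret, while the constructions bound the regret of every subject.

The least prediction error for data in $[0,1]$ is at most $1/(4K^2)$. Global regret is therefore at least $4cC^2/m^2$ times this error, whatever $K$ is. In relative terms, more categories do not remove the need for many partitions.

The lower bounds rest on the following inequalities. Consider a population of size at most $m$, with shares $w_j$, prototypes $b^j$ and expectations $\beta_j$. Let $Q=\sum_jw_jQ_{b^j}$ and $(x^\circ,y^\circ)=(x_Q,y_Q)$. Let $Y$ be the set of values of $Q$. Since $Q$ has at most $m(K-1)$ jumps, $|Y|\le mK$.

**Proposition 1.** *Every population of finite size satisfies*
$$R_{\rm loc}\ge2C\,E\big[t(y-y^\circ)^2\big],\qquad R_{\rm glob}\ge\big(E\operatorname{dist}(y^\circ,Y)\big)^2.$$

**Proof.** Let $\psi=\sum_jw_j\psi_{b^j}$ and $g=\sum_jw_j(2x\beta_j-\beta_j^2)$, so that $Eg=\sum_jw_j\|\beta_j\|^2$. As $\beta_j(t)$ is an entry of $b^j$, we have $2x^\circ\beta_j-\beta_j^2\le\psi_{b^j}(x^\circ)$. Hence
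$$g\le\psi(x^\circ)+2y(x-x^\circ).$$
Let $d=\operatorname{dist}(y^\circ,Y)$. The interval $[Q(x^\circ-),Q(x^\circ)]$ contains $y^\circ$ and has its endpoints in $Y$, so it contains $y^\circ\pm d$. Thus $2(y^\circ\pm d)$ are subgradients of $\psi$ at $x^\circ$. Using the larger at $x+h$ and the smaller at $x-h$,
$$\tfrac12[\psi(x+h)+\psi(x-h)]\ge\psi(x^\circ)+2y^\circ(x-x^\circ)+2dh.$$
Subtracting, and using $x-x^\circ=Ct(y^\circ-y)$, we obtain
$$\tfrac12[\psi(x+h)+\psi(x-h)]-g\ge2Ct(y-y^\circ)^2+2dh.$$
Taking expectations at $h=0$ gives the first claim. By (2), we also get $R_{\rm glob}\ge2hEd-h^2$, and $h=Ed$ gives the second. **Q.E.D.**

Both inequalities ask that the continuous function $y^\circ$ be close to a finite set. Under local clustering, this set is the range of $y$, which can have $K^m$ elements. Under global clustering it is $Y$, which has at most $mK$. This is the source of the exponential gap.

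### 3.3 Two classes: An illustration

Let $K=2$ and let $x^*$ be the aggregate action in the equilibrium of Theorem 1(i). Write $\bar x=Ex^*$. All optimal partitions give expectations with the same mean $\bar x$ and the same variance $\sigma^2>0$. A subject with cutoff $t$ and $u=F(t)$ therefore has prototypes
$$b_1=\bar x-\sigma\sqrt{\frac{1-u}{u}},\qquad b_2=\bar x+\sigma\sqrt{\frac{u}{1-u}}.\tag{4}$$
The action at her cutoff is their midpoint. Hence, on the support of the cutoffs,
$$x^*(t)=\bar x+\sigma\,\theta(F(t)),\qquad \theta(u)=\frac{2u-1}{2\sqrt{u(1-u)}}.\tag{5}$$
The function $\sqrt2\,\theta$ is the quantile function of Student's law with two degrees of freedom. This shape arises for every $f$ and $C$.

In the uniform case we can say more. For $\rho>2$, define $t_-<\frac12<t_+$ by
$$\rho=\frac{3-2t_-}{2\sqrt{t_-(1-t_-)}}=\frac{2t_+^2-t_++1}{2(1-t_+)\sqrt{t_+(1-t_+)}},\tag{6}$$
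and let
$$\ell_\rho(t)=\frac1{t^2}\Big(\rho\sqrt{t(1-t)}+t-\frac12-\frac1{4(1-t)}\Big).$$

**Proposition 2.** *Let $K=2$ and let $f$ be uniform. There is a unique $\rho>2$ with $\int_{t_-}^{t_+}\ell_\rho=C$. In the symmetric globally CD-ABEE, the cutoff has density $\ell_\rho/C$ on $[t_-,t_+]$. Both ends of this interval move outward as $C$ increases.*

For example, $\rho=5/2$ corresponds to $C\approx0.91$, close to the value in JW's Figure 2. Cutoffs then range from about $0.327$ to $0.566$, so subjects disagree on the class of almost a quarter of all games.

### 3.4 The role of symmetry

We make no claim about equilibria of JW's environment in which the two roles use different distributions of partitions. In a closely related environment, however, no restriction is needed.

Let player 1 have $K$ classes and wish to match the mean action of player 2. Let player 2 be rational, like the worker in JW's monitoring game, with best response $t(1-Cy)$ to a mean action $y$. Every distributional ABEE is then described by (1), with $y$ and $x$ the aggregate actions of players 1 and 2. In this environment, our results apply to all equilibria.

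## 4 Conclusion

In JW's continuum of games with strategic substitutes, the heterogeneity of an informative symmetric equilibrium cannot be reduced to finitely many partitions. Under global clustering, two randomly drawn subjects almost surely categorize differently, yet the distribution of their categories is uniquely determined. Under local clustering, countably many partitions suffice, and finite populations approach equilibrium exponentially fast.

Our rates are sharp in $\varepsilon$ for fixed $f$, $C$ and $K$. We have not determined the best dependence of the constants on $C$ and $K$. It would also be of interest to study multidimensional actions, where optimal partitions need not be ordered.

## Appendix

**Lemma 2.** *Let $x$ be measurable with $(1-C)t\le x\le t$. There is $\delta>0$ such that every maximizer $b\in\mathcal B$ of $E\psi_b(x)$ has the following properties. Each $\Delta_k$ is at least $\delta$. Each class $\{Q_b(x)=b_k\}$ has probability at least $\delta$, and the mean of $x$ on it is $b_k$. For all $k<K$ and $h>0$,*
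$$P(|x-\tau_k|\le h)\le4h/\delta.$$

**Proof.** The law of $x$ has infinite support. Adding a new prototype at a point of this support strictly lowers the error. So the least error with $K-1$ prototypes exceeds that with $K$ by some $2\delta>0$.

Deleting a prototype raises the error by at most the probability of its class, and by at most twice its distance to a neighboring prototype. This gives the two lower bounds. If $b_k$ were not the mean of its class, replacing it by the mean would lower the error.

Finally,
$$\tfrac12[\psi_b(z+h)+\psi_b(z-h)]=\psi_b(z)+\sum_k\Delta_k(h-|z-\tau_k|)_+.$$
Applying (2) with $2h$ in place of $h$ gives $\Delta_kh\,P(|x-\tau_k|\le h)\le4h^2$. **Q.E.D.**

### Proof of Theorem 1(i)

*Step 1: Existence.* For a probability measure $\lambda$ on $\mathcal B$, let $Q_\lambda=\int Q_b\,d\lambda$, and let $(x_\lambda,y_\lambda)$ be the pair given by Lemma 1. By the first-order condition, $x_\lambda(t)$ is the unique minimizer over $z\in[0,1]$ of
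$$\int\psi_b(z)\,d\lambda+\frac{(z-t)^2}{Ct}.$$
It is therefore continuous in $\lambda$ for the weak topology. By dominated convergence, $(\lambda,b)\mapsto E\psi_b(x_\lambda)$ is continuous.

Map $\lambda$ to the set of probability measures on the maximizers of $E\psi_b(x_\lambda)$. This correspondence has a closed graph and nonempty convex values on a compact convex set. By the Kakutani–Fan–Glicksberg theorem, it has a fixed point $\lambda$.

Write $(x^*,y^*)=(x_\lambda,y_\lambda)$, with $x^*(0)=0$, and let $\delta$ be given by Lemma 2 for $x^*$. By that lemma and Fubini's theorem, $Q_\lambda(x^*-)=Q_\lambda(x^*)$ almost surely. Hence $y^*=\int Q_b(x^*)\,d\lambda$. Moreover, $Q_b(x^*)$ is the conditional expectation of $x^*$ given its own level sets. The population $(\mathcal B,\lambda)$ with these partitions satisfies (1) and has zero global regret.

*Step 2: Aggregate behavior is unique.* In any equilibrium, $V(x)=\int\|\beta_s\|^2d\nu=\langle x,y\rangle$. Consider a second equilibrium, marked with primes. Each $\beta'_s$ takes at most $K$ values, so $V(x)\ge2\langle x,\beta'_s\rangle-\|\beta'_s\|^2$. Integrating,
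$$\langle x,y\rangle\ge2\langle x,y'\rangle-\langle x',y'\rangle.$$
Adding the same inequality with the roles exchanged gives
$$0\le\langle x-x',y-y'\rangle=-C\,E[t(y-y')^2].$$
So every equilibrium has aggregates $(x^*,y^*)$.

*Step 3: The law of $x^*$ has a bounded density.* Let $J$ be a closed interval of length $h>0$. If $J$ contains a midpoint $\tau_k$ of some maximizer, then $P(x^*\in J)\le4h/\delta$. Otherwise $Q_\lambda(z-)=Q_\lambda(z)$ is constant on $J$, so $y^*$ is constant on $\{x^*\in J\}$. By (3), this set is then an interval of length at most $h/(1-C)$. Since $f$ is bounded, there is $\Lambda$ such that in both cases
$$P(x^*\in J)\le\Lambda h.\tag{7}$$
In particular, the nondecreasing and 1-Lipschitz function $x^*$ is strictly increasing.

The prototypes of a globally clustered partition maximize $E\psi_b(x^*)$, and almost every game is assigned to a nearest one. So such a partition consists of $K$ intervals, whose cutoffs satisfy $x^*(t_k)=\tau_k$.

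*Step 4: Optimal partitions are ordered.* Describe an interval partition by the quantiles $u_k=F(t_k)$, with $0=u_0<u_1<\dots<u_K=1$. Let $\xi=x^*\circ F^{-1}$ and
$$b_k(u)=\frac1{u_k-u_{k-1}}\int_{u_{k-1}}^{u_k}\xi,\qquad G(u)=\sum_k(u_k-u_{k-1})\,b_k(u)^2.$$
The globally clustered partitions form the set $\mathcal U$ of maximizers of $G$, and the maximum is $V(x^*)$. On $\mathcal U$ we have $u_k-u_{k-1}\ge\delta$, so $\mathcal U$ is compact.

An element of $\mathcal U$ is determined by $u_1$. Indeed, $u_1$ determines $b_1$. Given $u_k$ and $b_k$, we have $b_{k+1}=2\xi(u_k)-b_k$, and this determines $u_{k+1}$ because $\xi$ is strictly increasing.

The $k$-th term of $G$ has cross derivative in $(u_{k-1},u_k)$ equal to
$$\frac{2\,(\xi(u_k)-b_k)\,(b_k-\xi(u_{k-1}))}{u_k-u_{k-1}}\ge0.$$
Hence $G(u\vee u')+G(u\wedge u')\ge G(u)+G(u')$. If $u,u'\in\mathcal U$ and $u_1\ge u_1'$, then $u\vee u'$ lies in $\mathcal U$ and has first coordinate $u_1$. It therefore equals $u$, that is, $u\ge u'$.

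*Step 5: The distribution of cutoffs.* In any equilibrium,
$$y^*(t)=\int\Big(b_1(s)+\sum_{k<K}\Delta_k(s)\mathbf 1\{t\ge t_k(s)\}\Big)d\nu.\tag{8}$$
This holds almost everywhere, and hence on all of $(0,1)$ by right-continuity. By (3),
$$\delta\,\nu(t<t_k(s)\le t')\le y^*(t')-y^*(t)\le\frac{t'-t}{Ct}.$$
As $t_k(s)\ge F^{-1}(\delta)>0$, each cutoff has a bounded density.

Let $\zeta$ be the difference between two equilibrium distributions on $\mathcal U$. By (8),
$$\sum_{k<K}\int\Delta_k(u)\mathbf 1\{u_k\in J\}\,d\zeta=0$$
for all Borel sets $J\subset(0,1)$. Suppose $\zeta\ne0$, and let $a$ be the least value of $u_1$ on the support of $|\zeta|$. For $J\subset[a,a+\delta)$, only $k=1$ contributes. Since $u_1$ determines $u$ and $\Delta_1\geq\delta$, the measure $\zeta$ vanishes on $\{u_1<a+\delta\}$. This contradicts the definition of $a$. **Q.E.D.**

### Proof of Theorem 1(ii)

The construction must split a tied set of games in given proportions while preserving every subject's prototypes. Binary expansion alone does not preserve them, and the next lemma corrects for this.

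**Lemma 3.** *Let $P(J)>0$ and let $q:J\to(0,1)$ be measurable. For every large enough integer $M$, there are sets $D_{n,i}\subset J$, for $n\ge1$ and $1\le i\le M$, such that*
$$P(D_{n,i})=E[q\mathbf 1_J]\quad\text{for all }n,i,\qquad\sum_{n,i}\frac{2^{-n}}M\mathbf 1_{D_{n,i}}=q\quad\text{on }J.$$

**Proof.** We work conditionally on $J$. Choose $\alpha>0$ such that $H=\{\alpha\le q\le1-\alpha\}$ has positive probability. Take integers $L\ge1/P(H)$ and $M\ge(3L+1)/\alpha$.

Let $\varphi_n$ be the fractional part of $2^nMq$, and let $g_0=0$. For $n\ge1$, choose $g_n$ with values in $\{-L,0,L\}$, vanishing outside $H$, such that
$$r_n=\varphi_n-\varphi_0+g_n$$
has mean zero. This is possible because $P$ is atomless and $|E(\varphi_n-\varphi_0)|\le1\le LP(H)$. With $r_0=0$, set
$$d_n=Mq+2r_{n-1}-r_n=\lfloor Mq\rfloor+(2\varphi_{n-1}-\varphi_n)+(2g_{n-1}-g_n).$$
The first expression gives $Ed_n=MEq$ and, by telescoping, $\sum_n2^{-n}d_n=Mq$.

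In the second expression, $2\varphi_{n-1}-\varphi_n\in\{0,1\}$, so $d_n$ is an integer. It lies in $[0,M]$ outside $H$ because $0<q<1$, and on $H$ because $|d_n-Mq|\le3L+1$.

Split each set $\{d_n=d\}$ into $M$ parts of equal probability, indexed by $l$ modulo $M$. Put part $l$ into the $d$ sets $D_{n,l+1},\dots,D_{n,l+d}$. Then $\sum_i\mathbf 1_{D_{n,i}}=d_n$ and $P(D_{n,i})=Ed_n/M=Eq$. **Q.E.D.**

*Step 1: Finitely many partitions do not suffice.* If a population of finite size has $R_{\rm loc}=0$, then $y=y^\circ$ almost surely by Proposition 1. The function $y$ takes finitely many values, and $y^\circ$ is continuous on $(0,1]$ by (3). So both are constant, and $v=\operatorname{Cov}(x,y)=0$.

*Step 2: Common prototypes with fractional assignments.* For $b\in[0,1]^K$ and a measurable map $p$ from games to probability vectors on $\{1,\dots,K\}$, let $y=\sum_kp_kb_k$ and
$$\Phi(b,p)=E\Big[\sum_kp_kb_k^2-2ty+Cty^2\Big].$$
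The set of maps $p$ is weakly compact in $L^2$. If $b^n\to b$ and $p^n\to p$ weakly, then $y^n\to y$ weakly. So $\Phi$ is lower semicontinuous and has a minimizer $(b,p)$. With $x=t(1-Cy)$, any other pair satisfies
$$\Phi(b',p')-\Phi(b,p)=E\sum_k\big[p'_k(x-b'_k)^2-p_k(x-b_k)^2\big]+C\,E[t(y'-y)^2].$$
The last term is of second order. Perturbing $p$ and $b$ in turn shows that:

(a) almost surely, $p_k>0$ only if $b_k$ is a prototype nearest to $x$;

(b) $E[p_k(x-b_k)]=0$ for every $k$.

Moreover, the $b_k$ are distinct and $Ep_k>0$ for all $k$. Otherwise, after merging equal prototypes, some label would be unused. Move its prototype to a point in the infinite support of $x$ that is not already a prototype. This gives another minimizer, which violates (a).

Order the $b_k$. By (a), $(x,y)=(x_{Q_b},y_{Q_b})$ almost surely, and the assignment is deterministic outside the intervals $J_k=\{x=\tau_k\}$. On $J_k$ only labels $k$ and $k+1$ are used, and $p_{k+1}=(y-b_k)/\Delta_k$. There $y=(1-\tau_k/t)/C$ is strictly increasing, so $0<p_{k+1}<1$ in the interior of $J_k$.

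*Step 3: Countably many partitions.* Apply Lemma 3 to $q=p_{k+1}$ on the interior of each non-null $J_k$, with a common $M$. Create a type $(n,i)$ of mass $2^{-n}/M$. This type assigns $t\in J_k$ to class $k+1$ if $t$ lies in the corresponding set $D_{n,i}$, and to class $k$ otherwise. It assigns all other games to the nearest prototype.

Since $x$ is constant on each $J_k$, class $k$ of every type has probability $Ep_k$, and the integral of $x$ over it is $E[p_kx]$. By (b), its mean is $b_k$. By Lemma 3, the mean expectation in the population is $y$. So (1) holds and local regret is zero. The $b_k$ are distinct, so $v>0$. **Q.E.D.**

### Proof of Theorem 2

*Step 1: Lower bounds when $v\ge v_0$.* Let $t_0=F^{-1}(v_0/4)$ and write $E_0[\cdot]=E[\,\cdot\,\mathbf 1\{t\ge t_0\}]$. By Proposition 1 and the Cauchy–Schwarz inequality,
$$R_{\rm glob}\ge R_{\rm loc}\ge2Ct_0\,(E_0|y-y^\circ|)^2.\tag{9}$$
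If $E_0|y-y^\circ|\ge v_0/4$, both regrets are at least $Ct_0v_0^2/8$, which suffices. Otherwise,
$$v_0\le\operatorname{Cov}(x,y)\le E|y-y^\circ(t_0)|\le\frac{v_0}4+\frac{v_0}4+y^\circ(1)-y^\circ(t_0).$$
So $I=[y^\circ(t_0),y^\circ(1)]$ has length at least $v_0/2$.

For a finite nonempty set $Z$, the points within distance $r$ of $Z$ have measure at most $2r|Z|$. Hence $\int_I\operatorname{dist}(z,Z)\,dz\ge|I|^2/(4|Z|)$. By (3), $y^\circ$ is nondecreasing and $1/(Ct_0)$-Lipschitz on $[t_0,1]$. A change of variables gives
$$E_0\operatorname{dist}(y^\circ,Z)\ge(\min f)\,Ct_0\,\frac{v_0^2}{16|Z|}.$$
Taking for $Z$ the set of at most $K^m$ values of $y$ and using (9) proves the lower bound in (ii). Taking $Z=Y$ and using Proposition 1 gives $R_{\rm glob}\ge cC^2/(Km)^2$, where $c$ depends on $f$ and $v_0$.

*Step 2: Removing the condition on $v$ in (i).* Let $a=Et/4$. Since $Ex=Ey$ and $x\ge t-y$, we have $Ex\ge2a$. On $\{t\le a\}$ we have $x\le a$. So the partition with the single cutoff $a$ gives expectations with variance at least $F(a)a^2$. Hence
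$$v+R_{\rm glob}=V(x)-(Ex)^2\ge F(a)a^2.$$
Set $v_0=F(a)a^2/2$, which depends only on $f$. Either $R_{\rm glob}\ge v_0$, or $v\ge v_0$ and Step 1 applies.

*Step 3: The upper bound in (ii).* In the countable equilibrium constructed above, transfer the mass $2^{-N}$ of all types with $n>N$ to type $(1,1)$. The new population has size at most $MN$.

The contraction of Section 2.2 for the new population moves the old $y$ by at most $2^{-N}$ in $L^\infty$. So $y$, $x$ and all prototypes change by at most $2^{-N}/(1-C)$. Therefore each type's local regret is $O(2^{-N})$, and $v$ changes by $O(2^{-N})$. Take $N=\lfloor m/M\rfloor$, and take $v_0$ to be half the original informativeness.

*Step 4: The population for the upper bound in (i).* Regret never exceeds one, so we may assume $m\ge K$. Let $n=\lfloor m/K\rfloor$ and $\eta=1/n$. From now on, constants in $O(\cdot)$ depend only on $f$, $C$ and $K$. We index games by their quantile $r=F(t)$, which is uniform, and use the notation of the proof of Theorem 1(i).

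Divide $\mathcal U$ according to $u_1$ into $n$ consecutive blocks of equilibrium mass $\eta$. This is possible because $u_1$ has no atoms. Subdivide the blocks according to the values of $\lfloor nu_k\rfloor$, $k<K$. These $K$ labels are nondecreasing along the ordered set $\mathcal U$, and each takes at most $n$ values. So there are at most $Kn\le m$ groups. Discard those of mass zero.

Group $j$ has mass $w_j\le\eta$. Let $I_{jk}$ be the smallest closed interval containing its values of $u_k$. Each $I_{jk}$ has length at most $\eta$, and for fixed $k$ these intervals have disjoint interiors.

Let $\bar u^j$, $\bar b^j$ and $\bar\Delta^j_k$ be the means of $u$, $b(u)$ and $\Delta_k(u)$ in group $j$. Our population puts mass $w_j$ on the interval partition with cutoffs $\bar u^j$. Let $\pi_j$ be its conditional expectation operator.

As $f>0$, the function $\xi$ is Lipschitz. So $b(\cdot)$ and $G$ have Lipschitz derivatives on the convex set $\{u:u_k-u_{k-1}\ge\delta\text{ for all }k\}$. Also, $\nabla G=0$ on $\mathcal U$. Taylor's formula gives
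$$b(\bar u^j)=\bar b^j+O(\eta^2),\qquad G(\bar u^j)=V(x^*)-O(\eta^2).\tag{10}$$

*Step 5: Its aggregate behavior.* Call a function $e$ *small* if
$$\|e\|_\infty=O(\eta)\qquad\text{and}\qquad\sup_r\Big|\int_0^re\Big|=O(\eta^2).$$
If $e$ is small, then $\|\pi_je\|_\infty=O(\eta^2)$, because the classes are intervals of length at least $\delta$. If moreover $\phi$ is monotone with values in $[0,1]$, then $\phi e$ is small, because $\phi$ is an average of indicators of intervals.

Define
$$\tilde y(r)=\sum_jw_j\Big(\bar b_1^j+\sum_{k<K}\bar\Delta^j_k\mathbf 1\{r\ge\bar u^j_k\}\Big).$$
By (8), $\tilde y-y^*=\sum_{j,k}w_je_{jk}$, where $e_{jk}(r)$ is $\bar\Delta_k^j\mathbf 1\{r\ge\bar u_k^j\}$ minus the mean of $\Delta_k(u)\mathbf 1\{r\ge u_k\}$ in group $j$.

The function $e_{jk}$ is bounded by one and vanishes outside $I_{jk}$. Its integral is the covariance of $\Delta_k(u)$ and $u_k$ in group $j$, which is $O(\eta^2)$. For given $r$ and $k$, at most one $I_{jk}$ contains $r$ in its interior, and it contributes at most $w_j\eta\le\eta^2$ to the integral over $[0,r]$. It follows that $\tilde y-y^*$ is small.

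Let $\Gamma$ be the contraction of Section 2.2 for our population. By (10),
$$\Gamma\tilde y=\sum_jw_j\pi_jx^*-C\sum_jw_j\pi_j[t(\tilde y-y^*)]=\tilde y+O(\eta^2)$$
in $L^\infty$. Its fixed point $\hat y$ is therefore within $O(\eta^2)$ of $\tilde y$. So the aggregate action is $\hat x=x^*+e$, where $e=-Ct(\hat y-y^*)$ is small.

*Step 6: Its regret.* By (10),
$$\|\pi_j\hat x\|^2=G(\bar u^j)+O(\eta^2)\ge V(x^*)-O(\eta^2).$$
For every $b\in\mathcal B$, the piecewise linear form of $\psi_b$ gives
$$\psi_b(x^*+e)\le\psi_b(x^*)+2e\,Q_b(x^*)+2|e|\sum_k\Delta_k\mathbf 1\{|x^*-\tau_k|\le|e|\}.$$
The second term has expectation $O(\eta^2)$, since $Q_b(x^*)$ is monotone. So does the third, by (7). Both bounds are uniform in $b$, so $V(\hat x)\le V(x^*)+O(\eta^2)$. Every type therefore has global regret $O(\eta^2)=O(m^{-2})$. **Q.E.D.**

### Proof of Proposition 2

Let $\Sigma\subset(0,1)$ be the compact support of the cutoff. By Theorem 1(i), its extreme points satisfy $t_-<t_+$. Let $z(t)=\bar x+\sigma\theta(t)$ and
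$$N(t)=\sigma\sqrt{t(1-t)}-\int_t^1(x^*-\bar x).$$
The integral is nonnegative, and its square divided by $t(1-t)$ is the variance of expectations under cutoff $t$. So $N\ge0$, with equality on $\Sigma$. Also $N'=x^*-z$, which vanishes on $\Sigma$. By (8), on any interval disjoint from $\Sigma$, $y^*$ is constant and $x^*$ is proportional to $t$.

*The support is an interval.* Suppose that $(a,a')$ is a gap between two points of $\Sigma$. Since $\theta'(t)=\frac14[t(1-t)]^{-3/2}$ is strictly convex, $N''$ is strictly concave on the gap. Its limits at $a$ and $a'$ are nonnegative, because $N\ge0$ and $N=N'=0$ at both points. So $N''>0$ on the gap, which contradicts $N'(a)=N'(a')$. Hence $\Sigma=[t_-,t_+]$.

*The endpoints.* The mean of $x^*$ on $[0,t_-]$ is $z(t_-)/2$, and its mean on $[t_+,1]$ is $z(t_+)(1+t_+)/(2t_+)$. Equating them to $b_1$ at $t_-$ and $b_2$ at $t_+$ in (4) gives (6), with $\rho=\bar x/\sigma$.

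Write the two expressions in (6) as $\rho_-(t_-)$ and $\rho_+(t_+)$. The function $\rho_-$ decreases strictly from $\infty$ to $2$ on $(0,\frac12]$, and $\rho_+$ increases strictly from $2$ to $\infty$ on $[\frac12,1)$. The difference $\rho_+(t)-\rho_-(t)$ has the sign of $2t-1$.

If $t_-\ge\frac12$, then $\rho_+(t_+)>\rho_+(t_-)\ge\rho_-(t_-)$. If $t_+\le\frac12$, then $\rho_-(t_-)>\rho_-(t_+)\ge\rho_+(t_+)$. Both contradict (6). So $t_-<\frac12<t_+$ and $\rho>2$.

*The density.* On $\Sigma$ we have $y^*=(1-z/t)/C$, and (4) gives $\Delta_1=\sigma/\sqrt{t(1-t)}$. By (8), the density of the cutoff is $(y^*)'/\Delta_1=\ell_\rho/C$. It integrates to one, so $\int_{t_-}^{t_+}\ell_\rho=C$.

Finally, take any $\rho>2$ and define $t_\pm$ by (6). On $[t_-,\frac12]$ we have $\rho\ge\rho_-(t)$, so
$$t^2\ell_\rho(t)\ge1-\frac1{4(1-t)}>0.$$
On $[\frac12,t_+]$ we have $\rho\ge\rho_+(t)$, so
$$t^2\ell_\rho(t)\ge\frac{4t-1}{4(1-t)}>0.$$
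As $\rho$ increases, this positive integrand increases and the interval expands at both ends. The integral is thus strictly increasing in $\rho$. This gives the uniqueness of $\rho$ and the comparative statics. **Q.E.D.**
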